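\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gate}[2]{\langle #1\rangle_{#2}}
\newcommand{\ok}{\mathrm{ok}}
\newcommand{\ret}{\mathrm{ret}}

\begin{document}

\title{Reset Synthesis and Global Stability Are Undecidable for Robust Piecewise Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Most verification and synthesis problems for hybrid systems are undecidable. It is widely expected that only fragile instances are to blame, and for safety verification this has been proved. We show that the expectation fails for two problems in which no initial set is prescribed. The first is whether a reset controller can keep a mode safe, that is, whether a given box contains a forward trajectory. The second is whether a system has a globally asymptotically stable equilibrium. For continuous piecewise affine vector fields on $\R^{61}$ with rational coefficients, no algorithm solves either problem on all robust instances. An instance is robust if its answer survives all sufficiently small perturbations, measured in the uniform norm for the first problem and in the uniform and Lipschitz norms for the second. The proof turns a simplicial complex into a vector field. If the complex is contractible, every trajectory converges to the origin. If it is not, every nearby vector field has a trajectory that stays in a box away from the origin. The case of a single polynomial vector field is not covered.
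\end{abstract}

\section{Introduction}

A reset controller chooses the continuous state in which a hybrid system enters a mode. Liu et al.~\cite{source} reduced the synthesis of such controllers to the computation of reach-avoid sets and differential invariants, and approximated these sets from inside by semidefinite programming. Their reduction assumes that the sets are known exactly. This leaves a basic question: can some algorithm always tell whether a safe reset controller exists?

For arbitrary instances one expects a negative answer. The usual reply is that engineering models are \emph{robust}, meaning that the answer does not change under small modelling errors. A folklore conjecture, discussed in~\cite{BB23}, holds that undecidability disappears on such instances. It is supported by theorems on reachability and safety verification~\cite{Franzle,AB01,Ratschan}. Reset synthesis differs from those problems because a solution can be forced to exist by topology alone.

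\begin{example}[A Motivating Example]
Let the safe set of a mode be $[-1,1]$. For $\dot x=|x|$, every reset into $[-1,0]$ is safe. This instance is not robust, since $\dot x=|x|+\varepsilon$ has no safe state. For $\dot x=x$, only the reset to $0$ is safe, so every open inner approximation of the safe states is empty. Yet this instance is robust: each nearby field changes sign on $[-\frac12,\frac12]$ and therefore has an equilibrium there.
\end{example}

In this work we show that, in higher dimensions, the topological reason for safety can be one that no algorithm recognizes. The same construction applies to global asymptotic stability. The contributions are as follows.
\begin{enumerate}
\item For continuous piecewise affine vector fields on $\R^{61}$, we prove that safe reset synthesis and global asymptotic stability are undecidable even under the promise of robustness (Definition~\ref{def:robust} and Theorem~\ref{thm:main}). The algorithm receives the exact rational coefficients.
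\item For the same class, we deduce that no sound, effectively checkable kind of certificate covers all robustly solvable reset problems, or all robust failures of global stability (Corollary~\ref{cor:cert}).
\item As the main tool, we construct a continuous piecewise affine controller that carries out the output of a halting program whatever the initial contents of its memory and clock (Proposition~\ref{prop:driver}).
\end{enumerate}

The idea is the following. We confine a plant to a neighbourhood of a simplicial complex $K$ and give it one small absorbing exit. If all trajectories reach the exit, the flow contracts $K$. So if $K$ is not contractible, some trajectory stays, and this holds for all nearby fields too. The converse is the difficult part. The field must be written down without knowing whether $K$ is contractible, so the flow itself has to find a contraction and perform it. It must do so from every initial state, including states that encode no computation at all.

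\paragraph{Piecewise affine and polynomial dynamics.}
Our fields are globally Lipschitz, so they are admissible mode dynamics in the hybrid automata of~\cite{source}. The semidefinite programs of~\cite{source} assume one polynomial field per mode. Our proof uses terms that vanish on open sets, and it does not settle that narrower case.

\subsection{Related Work}

Robustness yields decision procedures for reachability and safety in several settings~\cite{Franzle,AB01,Ratschan,BB23}. Neumann~\cite{Neumann} decides the robust instances of the question whether one given point escapes a closed set under a continuous map. Neumann and Tembo~\cite{NT} do the same for the question whether all points escape a polyhedron under an affine map. Our reset problem is the complement of a nonlinear, continuous-time version of the latter question.

Global stability is undecidable for discrete-time piecewise affine and saturated systems~\cite{BBKPT,BBKT}. For polynomial vector fields, undecidability has recently been proved for Lyapunov stability~\cite{Korda} and for global asymptotic stability~\cite{SLL}. To our knowledge, none of these reductions has been shown to produce only robust instances.

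Some negative results do involve robustness. Henzinger and Raskin~\cite{HR} perturb trajectories rather than models. Gra\c{c}a and Zhong~\cite{GZ} obtain basins of attraction that remain noncomputable under perturbation, using an unbounded state space. In our systems all trajectories enter one bounded box. The closest result in spirit is that of Franek, Ratschan and Zgliczy\'nski~\cite{FRZ}. They use an undecidable problem of topology to rule out a procedure for robust systems of equations, when the procedure can access the functions only through an interval oracle.

We borrow several ideas. The topological obstruction is a form of Wa\.zewski's principle~\cite{Wazewski,Conley}. The undecidable problem is Novikov's~\cite{VKF}, whose geometric uses are surveyed in~\cite{Weinberger}. The recursion in Sect.~\ref{sec:watchdog} follows Hooper~\cite{Hooper}, whose theorem also underlies~\cite{BBKT}. Storing a stack in a real number and alternating two clock phases are standard techniques~\cite{Moore,Branicky}.

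Sect.~\ref{sec:pre} states the problems and the main theorem. Sect.~\ref{sec:controller} builds the controller and Sect.~\ref{sec:plant} the plant. Sect.~\ref{sec:main} assembles them, and Sect.~\ref{sec:conclusion} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the maximum norm. Distances and Lipschitz constants refer to this norm. A \emph{box} is a product of nondegenerate compact rational intervals. For a box $S$, the boxes $S^{+\varepsilon}$ and $S^{-\varepsilon}$ are obtained by moving every face outward or inward by $\varepsilon$.

\subsection{Piecewise affine maps}

A map is \emph{piecewise affine} (PWA) if it is continuous and is affine, with rational coefficients, on each of finitely many rational polyhedra covering its domain. PWA maps are Lipschitz. They are effectively closed under rational linear combinations, $\min$, $\max$ and composition. They approximate every continuous map on a box uniformly. First-order statements about them and other rationally defined semialgebraic maps are decidable by Tarski's theorem.

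We use the ramp $\sigma(t)=\min(1,\max(0,t))$. For a vector $v$ and a number $a\ge0$, the \emph{gate} $\gate{v}{a}$ is the vector with coordinates $\max(-a,\min(a,v_i))$. It is PWA in $(v,a)$ and odd in $v$. It equals $0$ if $a=0$ and $v$ if $a\ge|v|$, and it never reverses the sign of a coordinate.

A field $F$ is \emph{inward} on a cube $[-R,R]^N$ if $\pm F_i\le0$ on each face $\xi_i=\pm R$. The cube is then forward invariant.

\subsection{Problem Formulation}

Consider a hybrid automaton in which a forced jump leads to a final mode with vector field $f$, domain $\R^n$ and safe set $S$. A reset controller for this jump may choose any state. A safe controller exists exactly when some forward trajectory of $f$ stays in $S$. In the notation of~\cite{source}, this says that $\infty\text{-}\mathit{Safe}(f,S,S)\ne\emptyset$.

\begin{definition}[Decision Problems]
Let $f$ be a PWA vector field on $\R^n$.
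\begin{itemize}
\item \textbf{Problem R:} given $f$ and a box $S$, does some forward trajectory of $f$ stay in $S$?
\item \textbf{Problem S:} given $f$, does it have a globally asymptotically stable (GAS) equilibrium?
\end{itemize}
\end{definition}

\begin{definition}[Robust Instance]\label{def:robust}
An \emph{$\varepsilon$-perturbation} of $f$ is a locally Lipschitz field $g$ with $|g-f|\le\varepsilon$ everywhere.

An instance $(f,S)$ of Problem R is \emph{robust} if, for some $\varepsilon>0$, the answer is the same for all $\varepsilon$-perturbations $g$ and all sets $S'$ with $S^{-\varepsilon}\subseteq S'\subseteq S^{+\varepsilon}$.

An instance $f$ of Problem S is \emph{robust} if, for some $\varepsilon>0$, the answer is the same for all $\varepsilon$-perturbations $g$ such that $g-f$ is $\varepsilon$-Lipschitz.
\end{definition}

The Lipschitz condition is there because a perturbation that is only uniformly small can split any equilibrium into several.

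\begin{theorem}[Main Theorem]\label{thm:main}
For PWA vector fields on $\R^{61}$, no algorithm halts with the correct answer on every robust instance of Problem R. The same holds for Problem S.
\end{theorem}

Nothing is required of the algorithm on the other instances. There it may run forever or answer wrongly.

\subsection{Contractible complexes and their neighbourhoods}

\begin{theorem}[Novikov; see {\cite[\S10]{VKF}} and the appendix of \cite{Tancer}]\label{thm:novikov}
No algorithm decides whether a given finite simplicial complex of dimension at most $5$ is contractible.
\end{theorem}

Fix such a complex $K\ne\emptyset$ and put $m=11$. Using points of the moment curve, realize $K$ in $(-1,1)^m$ with rational vertices, one of them at $0$. Compute a rational triangulation of $[-1,1]^m$ that contains a subdivision of $K$. After a barycentric subdivision, this subcomplex is \emph{full}: it contains every simplex whose vertices all lie in it~\cite{RS}.

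Let $V$ be $0$ at the vertices in $K$, $10$ at the other vertices, affine on each simplex, and $10$ outside the cube. Then $V$ is PWA and $V^{-1}(0)=K$. Let $\ell\ge10$ be a rational Lipschitz constant of $V$, and put
\[
\beta=\frac1{4\ell},\qquad \delta=\frac{\beta}{10},\qquad \mu=\frac{\delta}{20}.
\]
Note that $V(x)<1$ when $|x|<4\beta$. We write $V'(x;v)$ for the one-sided derivative of $V$ at $x$ in direction $v$.

\begin{definition}[Plan]
A \emph{plan} is a PWA map $H:[0,1]\times[-1,1]^m\to[-1,1]^m$ such that, for all $t$ and all $p$ with $V(p)\le2$,
\begin{itemize}
\item $|H(0,p)-p|\le\delta$, \ $|H(1,p)|\le2\beta+\delta$ \ and \ $V(H(t,p))\le7/2$;
\item $|H(t,p)|\ge2\beta-\delta$ if $|p|\ge2\beta$, and $|H(t,p)|\le2\beta+\delta$ if $|p|\le2\beta$.
\end{itemize}
\end{definition}

Intuitively, a plan moves a neighbourhood of $K$ to a small cube around $0$ without passing through the middle of that cube. Whether a given PWA map is a plan is decidable.

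\begin{lemma}\label{lem:top}
\begin{enumerate}
\item[(i)] For $0<t\le10$, $K$ is a deformation retract of $\{V<t\}$.
\item[(ii)] One can compute a PWA field $G$ with $|G|\le2$ and $G(x)=0$ for $|x|\ge1$, such that $V'(x;G(x)+v)\le-1/2$ whenever $1\le V(x)\le9$ and $|v|\le\delta$.
\item[(iii)] If $K$ is contractible, then a plan exists.
\end{enumerate}
\end{lemma}

\section{A Self-Restarting Controller}\label{sec:controller}

The controller acts on the plant through $k$ \emph{registers} $u_1,\dots,u_k$ and two \emph{flags} $\varphi_1,\varphi_2\in[0,1]$.

\begin{definition}[Script]
A \emph{script} is a finite list of the commands below, with rational parameters. A trajectory \emph{executes} it if some time interval, beginning with both flags equal to $0$, splits into consecutive parts, one for each command. In each part only the register or flag named by the command changes, as follows.
\begin{itemize}
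\item $\mathtt{set}(i,t,\nu)$, with $t\in[0,1]$ and $\nu>0$, ends with $|u_i-t|\le\nu$.
\item $\mathtt{on}(j)$ and $\mathtt{off}(j)$ move $\varphi_j$ monotonically to $1$ and to $0$, respectively. The flag lies strictly between $0$ and $1$ for at most $3$ time units.
\item $\mathtt{wait}(\tau)$ lasts at least $\tau$ time units.
\end{itemize}
\end{definition}

The script will be produced by a search of unknown length. We proceed in three steps. First we make every meaningless computation halt. Then we simulate the resulting machine by a flow that detects faults. Finally we restart the flow after each fault.

\subsection{A watchdog}\label{sec:watchdog}

A \emph{stack machine} has finitely many states and finitely many stacks over a finite alphabet containing $\bot$. A configuration consists of a state and an infinite word on each stack. The state and the top symbols together form an \emph{instruction}, which determines the next step. In that step the machine either halts, or it changes state, emits a letter (possibly a blank), and performs at most one push or pop on each stack.

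The \emph{clean run} starts in the initial state with $\bot$ on top of every stack. The machine is \emph{proper} if this run never pops these bottom symbols, so that it does not depend on what lies below them. Any Turing machine with an output stream can be compiled into a proper two-stack machine that never pushes $\bot$, at the cost of extra blanks.

\begin{lemma}\label{lem:watchdog}
From such a two-stack machine $\mathcal M$ one can construct a seven-stack machine $\mathcal M^*$ with the following properties whenever the clean run of $\mathcal M$ halts.
\begin{enumerate}
\item[(i)] $\mathcal M^*$ is proper, and its clean run emits the output of $\mathcal M$ followed by blanks.
\item[(ii)] $\mathcal M^*$ has no infinite run from any configuration.
\end{enumerate}
\end{lemma}

Two stacks of $\mathcal M^*$ run a copy of $\mathcal M$, which makes one step per step of $\mathcal M^*$. This copy supplies the output and idles once it has finished. The other five stacks run Algorithm~\ref{alg:walk}. They are two counters $U,W$, two work stacks and a call stack.

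\begin{algorithm}[t]
\caption{$\mathit{Walk}(U,W)$}\label{alg:walk}
\begin{algorithmic}[1]
\STATE push $\#$ on $W$ and $\bot$ on both work stacks; $q\gets$ initial state of $\mathcal M$;
\WHILE{the top of $U$ is $1$}
\STATE $\mathit{Walk}(W,U)$; pop $U$; push $1$ on $W$;
\STATE silently make one step of $\mathcal M$ on $q$ and the work stacks; \textbf{halt} if $\mathcal M$ halts;
\ENDWHILE
\WHILE{the top of $W$ is $1$}
\STATE pop $W$; push $1$ on $U$; pop each work stack whose top is not $\bot$;
\STATE $\mathit{Walk}(W,U)$; \textbf{halt} unless the top of $U$ is $1$;
\ENDWHILE
\STATE pop $W$ and both work stacks; \textbf{return};
\end{algorithmic}
\end{algorithm}

The initial state of $\mathcal M^*$ is line~1, and \textbf{halt} stops the whole machine. A call stores $q$ and the return address as one symbol on the call stack. A return that finds any other kind of symbol halts. One bit of the finite control records which counter plays the role of $U$, and it flips at each call and return. On the two counters, $\bot$ is read as $1$ and is never removed, so it stands for infinitely many $1$'s.

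\subsection{Stack machines as flows}\label{sec:flow}

\paragraph{The track.}
Fix a smooth embedding of an annulus $(\R/20\mathbb Z)\times[-3,3]$ in the plane that is the identity on the rectangle $[-2,7]\times[-3,3]$. Write $(\theta,e)$ for its coordinates and $A_j=\{|e|\le j\}$. Interpolating the field $(\dot\theta,\dot e)=(1,-e)$ on a fine grid gives a compactly supported PWA field $\Theta$ that equals it on the rectangle and satisfies
\begin{equation}\label{eq:track}
\dot\theta\ge\tfrac12\ \text{ on }A_3,\qquad e\,\dot e\le-\tfrac12\ \text{ for }1\le|e|\le3 .
\end{equation}
Fix an integer $R\ge2$ such that the support of $\Theta$ lies in $[-R+1,R-1]^2$. Fix a PWA function $w:\R^2\to[0,1]$ that is $0$ on $A_1$ and $1$ outside $A_2$. None of these objects depends on the input.

A \emph{pulse} is a PWA function $a(\theta)\in[0,1]$ supported in $[-2,7]$. We extend it to the plane as $\min(a(\theta),\sigma(3-|e|))$ on the rectangle and $0$ elsewhere.

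\paragraph{Variables and codes.}
The state $Y$ of the simulation has $k+13$ coordinates:
\begin{itemize}
\item a clock $\kappa\in\R^2$ with $\dot\kappa=\Theta(\kappa)$;
\item a state variable $q$, an instruction variable $\iota$ and stack variables $s_1,\dots,s_7$;
\item the registers $u_1,\dots,u_k$ and two variables $v_1,v_2$ with $\varphi_j=\sigma(3v_j-1)$.
\end{itemize}
Give each state, stack symbol and instruction $\gamma$ of $\mathcal M^*$ its own rational code $\hat\gamma\in(0,1)$. Choose a positive rational $\eta\le1/6$ such that the intervals $J_\gamma=[\hat\gamma-\eta,\hat\gamma+\eta]$ are disjoint and lie in $(0,1)$. Choose an integer $\Lambda$ with $\exp(-\Lambda)\le\eta$. Each instruction $I$ also determines a box $B_I$ of values of $(q,s_1,\dots,s_7)$, namely the product of the intervals of its components. These boxes are disjoint.

\paragraph{Dynamics.}
The clock carries the \emph{read pulse} $a_1=\sigma(\min(\theta,3-\theta))$ and the \emph{execute pulse} $a_2(\theta)=a_1(\theta-3)$. Choose $[0,1]$-valued PWA functions $\chi_I(q,s)$ and $\chi'_I(\iota)$ that equal $1$ on $B_I$ and $J_I$, respectively, and vanish on the boxes and intervals of all other instructions. Put
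\[
\dot\iota=\sum_I\Lambda\,\gate{\hat I-\iota}{\min(a_1,\chi_I)} .
\]
The derivative of each remaining variable $v$ is a sum of terms
\begin{equation}\label{eq:action}
\lambda\,\gate{t-v}{\min(a_2,\chi'_I)},
\end{equation}
one for each non-halting instruction $I$ that acts on $v$. Table~\ref{tab:actions} gives the constants. Its last two rows describe the non-blank output letters.

\begin{table}[t]
\centering
\begin{tabular}{l|c|c|c}
\hline
Action of $I$ & $\ v\ $ & $\ \lambda\ $ & $\ t\ $\\ \hline
go to state $\gamma$ & $q$ & $\Lambda$ & $\hat\gamma$\\
push $\gamma$ on stack $i$ & $s_i$ & $\Lambda$ & $\hat\gamma$\\
pop the top symbol $\gamma$ of stack $i$ & $s_i$ & $-\Lambda$ & $\hat\gamma$\\
switch flag $j$ off or on & $v_j$ & $2$ & $0$ or $1$\\
lower or raise register $i$ & $u_i$ & $1/6$ & $0$ or $1$\\ \hline
\end{tabular}
\caption{The constants in \eqref{eq:action}.}\label{tab:actions}
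\end{table}

These equations define a bounded PWA field $E_0$. Let $C_E$ be a positive rational bound for it, and put $E(Y)=\gate{E_0(Y)}{C_E\sigma(R-|Y|)}$. Thus $E=E_0$ for $|Y|\le R-1$, and $E=0$ for $|Y|\ge R$.

Let $Y'$ be the vector of all variables other than the clock, and let $B_*$ be the union of the boxes of the non-halting instructions. The \emph{fault function} is the PWA function
\[
\pi(Y)=\sigma\Big(w(\kappa)+\operatorname{dist}\big(Y',[0,1]^{k+11}\big)+\min\big(a_1,\operatorname{dist}((q,s),B_*)\big)\Big).
\]
Halting therefore counts as a fault. The \emph{start point} $Y_0$ has $\kappa=(-\frac12,0)$, $q$ equal to the code of the initial state, $s_i=\hat\bot$, $v_j=\frac16$ and $\iota=u_i=\frac12$.

\begin{lemma}\label{lem:flow}
\begin{enumerate}
\item[(i)] If $\pi$ vanishes along a whole forward trajectory of $E$, then $\mathcal M^*$ has an infinite run.
\item[(ii)] If $\mathcal M^*$ is proper, a trajectory of $E$ starting within $\eta$ of $Y_0$ performs the clean run, one step per lap of the clock. Along it, $\pi=0$ until the run reaches a halting instruction.
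\end{enumerate}
\end{lemma}

\subsection{Restarting after a fault}

We add a point $\zeta$ on a second copy of the track. In this subsection $(\theta,e)$ are the coordinates of $\zeta$. Its field is $\Theta$, except that on the rectangle we subtract $\min(\sigma(1-|\theta|-\pi(Y)),\sigma(3-|e|))$ from $\dot\theta$. Hence
\begin{equation}\label{eq:rest}
\dot\theta=\min(1,|\theta|+\pi(Y))\qquad\text{on }[-2,7]\times[-2,2].
\end{equation}
So $\zeta$ waits in front of $\theta=0$ until faults push it across.

Choose a rational $\tau\in(0,1]$ with $C_E\tau\le\eta/2$ and an integer $\Lambda'$ with $2R\exp(-\Lambda')\le\eta/2$. Let $a_3(\zeta)$ be a pulse that is $1$ on $[2,3]$ and $0$ outside $(1,3+\tau)$. Put
\begin{equation}\label{eq:restart}
\dot Y=\gate{E(Y)}{C_E(1-a_3)}+\Lambda'\,\gate{Y_0-Y}{2Ra_3}.
\end{equation}
The restart acts on the clock $\kappa$ as well, so the machine is never released in the middle of a step. The joint field of $(Y,\zeta)$ is the \emph{controller}. It is PWA and inward on $[-R,R]^{k+15}$.

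\begin{proposition}\label{prop:driver}
Given a program that may print a script and halt, one can construct a controller as above with the following property. If the program prints a script and halts, then every trajectory in $[-R,R]^{k+15}$ with $\zeta(0)\in A_2$ executes that script.
\end{proposition}

\section{Contracting a Complex by a Flow}\label{sec:plant}

The plant has a position $x\in\R^m$ and a memory $p\in\R^m$. Take $k=2m+1$. The registers supply a centre $\tilde c\in[-1,1]^m$ and a target $\tilde v\in[-1,1]^m$, with coordinates of the form $2\sigma(u_i)-1$, and a radius $\tilde\rho=\sigma(u_k)$. Put $\chi=\sigma(2|x|/\beta-1)$ and
\[
b_1=2\min\big(\chi,\max(\varphi_1,\sigma(V(x)-4))\big),\qquad
b_2=\min\big(\chi,\ \delta\varphi_2,\ \sigma(\tilde\rho-|p-\tilde c|)\big).
\]
The plant is
\begin{equation}\label{eq:plant}
\dot x=\mu\big(\gate{G(x)}{b_1}+\gate{\tilde v-x}{b_2}+\gate{-x}{1-\chi}\big),\qquad
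\dot p=\gate{x-p}{\varphi_1}.
\end{equation}
The first term of $\dot x$ keeps $x$ near $K$. The second pulls $x$ toward $\tilde v$, but only when the stored position $p$ is near $\tilde c$. The third creates the exit. Whatever the controller does, $|\dot x|\le4\mu=\delta/5$. Moreover, by Lemma~\ref{lem:top}(ii) and the definition of $\chi$,
\begin{align}
V'(x;\dot x)&\le-\mu/2&&\text{if }5\le V(x)\le9,\text{ or if }\varphi_1=1\text{ and }1\le V(x)\le9,\label{eq:wall}\\
\dot x&=-\mu x&&\text{if }|x|\le\beta/2.\label{eq:exit}
\end{align}

Algorithm~\ref{alg:script} is the program to which we apply Proposition~\ref{prop:driver}. Its script first brings $x$ close to $K$ and stores it in $p$. It then follows the plan in rounds. The controller never reads $p$. Each round simply serves every possible value of $p$ in turn.

\begin{algorithm}[t]
\caption{The script for $K$}\label{alg:script}
\begin{algorithmic}[1]
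\STATE enumerate PWA maps until a plan $H$ is found;
\STATE compute an integer Lipschitz constant $L\ge1$ of $H$; $\rho\gets\delta/(8L)$; $J\gets\lceil L/\delta\rceil$;
\STATE choose a finite rational set $\mathcal C\subset[-1,1]^m$ with every point of the cube within $\rho$ of $\mathcal C$;
\STATE print $\mathtt{on}(1)$, $\mathtt{wait}((240+10R)/\delta)$, $\mathtt{off}(1)$;
\FOR{$j=0,\dots,J+1$}
\FOR{each $c\in\mathcal C$}
\STATE $v\gets H(j/J,c)$ if $j\le J$, and $v\gets0$ if $j=J+1$;
\STATE print $\mathtt{set}$ commands ensuring $|\tilde c-c|\le\rho/2$, $|\tilde\rho-3\rho|\le\rho/2$, $|\tilde v-v|\le\delta/2$;
\STATE print $\mathtt{on}(2)$, $\mathtt{wait}(1/(\mu\rho))$, $\mathtt{off}(2)$;
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:plant}
Suppose that a plan exists and that the script of Algorithm~\ref{alg:script} is executed, with $V(x)\le7$ and $|p|\le R$ at its start. Then $x(t)\to0$.
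\end{lemma}

\section{Undecidability on Robust Instances}\label{sec:main}

Let $\xi=(x,p,Y,\zeta)$. It has $2m+(2m+1)+15=60$ coordinates. The joint field $F$ of plant and controller is PWA and inward on $Q=[-R,R]^{60}$. Put $\bar\xi=\gate{\xi}{R}$, and let $C\ge R$ be a rational bound for $|\bar\xi+F(\bar\xi)|$. Define
\[
\ok(\xi)=\min\big(\sigma(4|x|/\beta-1),\ \sigma(7-V(x)),\ 1-w(\zeta)\big).
\]
One more variable $y$ shuts the system down if $\ok$ stays at $0$. The field $f_K$ on $\R^{61}$, with state $z=(\xi,y)$, is
\begin{equation}\label{eq:final}
\dot\xi=-\xi+\gate{\bar\xi+F(\bar\xi)}{C\sigma(y-1)},\qquad
\dot y=-y+4\min\big(\sigma(y-2),\ok(\xi)\big).
\end{equation}
For $y\ge2$ and $\xi\in Q$ we have $\dot\xi=F(\xi)$. For $y\le1$ we have $f_K(z)=-z$. The map $f_K(z)+z$ is bounded. The safe box is
\[
S_K=[-C-2,C+2]^{60}\times[3,5].
\]
The construction uses only the text of Algorithm~\ref{alg:script} and never runs it. Hence $f_K$ and $S_K$ are computable from $K$.

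\begin{theorem}[Correctness]\label{thm:reduction}
Let $K$ be a nonempty finite simplicial complex of dimension at most $5$.
\begin{enumerate}
\item[(a)] If $K$ is contractible, the origin is GAS for $f_K$. Moreover, for some $\varepsilon>0$, every trajectory of every $\varepsilon$-perturbation $g$ of $f_K$ enters $\{|z|\le1\}$. If $g-f_K$ is also $\varepsilon$-Lipschitz, then $g$ has a GAS equilibrium.
\item[(b)] One can compute a rational $\varepsilon_K>0$ such that, if $K$ is not contractible, every $\varepsilon_K$-perturbation of $f_K$ has a forward trajectory in $S_K^{-1/2}$ and has no globally attractive equilibrium.
\end{enumerate}
\end{theorem}

Thus $(f_K,S_K)$ and $f_K$ are robust instances of Problems R and S for every $K$. The answer to either problem tells whether $K$ is contractible. Together with Theorem~\ref{thm:novikov}, this proves Theorem~\ref{thm:main}.

The instances that admit a certificate of some effectively checkable kind form a recursively enumerable set. This covers sum-of-squares identities, validated numerics, homological index computations and formal proofs.

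\begin{corollary}\label{cor:cert}
For PWA fields on $\R^{61}$, every recursively enumerable set of positive instances of Problem R omits a robust positive instance. Every recursively enumerable set of negative instances of Problem S omits a robust negative instance.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

For continuous piecewise affine vector fields in dimension $61$, robustness makes neither safe reset synthesis nor global asymptotic stability decidable. A trajectory may be trapped in every nearby system for a reason that a given sound proof system cannot establish. A complete synthesis method for this class therefore needs a stronger assumption than robustness of the answer.

We have not tried to minimize the dimension. In the plane Problem R is decidable, because by the Poincar\'e--Bendixson theorem a box contains a forward trajectory exactly when it contains an equilibrium. We do not know the least dimension in which Theorem~\ref{thm:main} holds, or whether it holds for polynomial vector fields.

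\begin{thebibliography}{99}
\bibitem{AB01} E.~Asarin and A.~Bouajjani. Perturbed Turing machines and hybrid systems. In \emph{LICS}, 2001.
\bibitem{BB23} M.~Blanc and O.~Bournez. Measuring robustness of dynamical systems. Relating time and space to length and precision. arXiv:2301.12723, 2023.
\bibitem{BBKPT} V.~D. Blondel, O.~Bournez, P.~Koiran, C.~H. Papadimitriou, and J.~N. Tsitsiklis. Deciding stability and mortality of piecewise affine dynamical systems. \emph{Theoret. Comput. Sci.}, 255, 2001.
\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran, and J.~N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{J. Comput. System Sci.}, 62, 2001.
\bibitem{Branicky} M.~S. Branicky. Universal computation and other capabilities of hybrid and continuous dynamical systems. \emph{Theoret. Comput. Sci.}, 138, 1995.
\bibitem{Conley} C.~Conley. \emph{Isolated Invariant Sets and the Morse Index}. AMS, 1978.
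\bibitem{FRZ} P.~Franek, S.~Ratschan, and P.~Zgliczy\'nski. Quasi-decidability of a fragment of the first-order theory of real numbers. \emph{J. Automat. Reason.}, 57, 2016.
\bibitem{Franzle} M.~Fr\"anzle. Analysis of hybrid systems: An ounce of realism can save an infinity of states. In \emph{CSL}, 1999.
\bibitem{GZ} D.~S. Gra\c{c}a and N.~Zhong. Robust non-computability of dynamical systems and computability of robust dynamical systems. arXiv:2305.14448, 2023.
\bibitem{Hatcher} A.~Hatcher. \emph{Algebraic Topology}. Cambridge University Press, 2002.
\bibitem{HR} T.~A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In \emph{HSCC}, 2000.
\bibitem{Hooper} P.~K. Hooper. The undecidability of the Turing machine immortality problem. \emph{J. Symbolic Logic}, 31, 1966.
\bibitem{Korda} M.~Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.
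\bibitem{source} J.~Liu et al. Correct-by-construction for hybrid systems by synthesizing reset controller. arXiv:2309.05906, 2023.
\bibitem{Moore} C.~Moore. Unpredictability and undecidability in dynamical systems. \emph{Phys. Rev. Lett.}, 64, 1990.
\bibitem{Neumann} E.~Neumann. Deciding robust instances of an escape problem for dynamical systems in Euclidean space. arXiv:2506.21481, 2025.
\bibitem{NT} E.~Neumann and M.~Tembo. Termination of real linear loops. arXiv:2605.00947, 2026.
\bibitem{Ratschan} S.~Ratschan. Safety verification of non-linear hybrid systems is quasi-decidable. \emph{Formal Methods Syst. Des.}, 44, 2014.
\bibitem{RS} C.~P. Rourke and B.~J. Sanderson. \emph{Introduction to Piecewise-Linear Topology}. Springer, 1972.
\bibitem{SLL} I.~O. Shevchenko, J.~Liu, and X.~Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.
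\bibitem{Tancer} M.~Tancer. Recognition of collapsible complexes is NP-complete. \emph{Discrete Comput. Geom.}, 55, 2016.
\bibitem{VKF} I.~A. Volodin, V.~E. Kuznetsov, and A.~T. Fomenko. The problem of discriminating algorithmically the standard three-dimensional sphere. \emph{Russian Math. Surveys}, 29(5), 1974.
\bibitem{Wazewski} T.~Wa\.zewski. Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires. \emph{Ann. Soc. Polon. Math.}, 20, 1947.
\bibitem{Weinberger} S.~Weinberger. \emph{Computers, Rigidity, and Moduli}. Princeton University Press, 2005.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:top}}

(i) Let $V(x)<10$. Delete the barycentric coordinates of $x$ at the vertices outside $K$ and renormalize. By fullness this gives a point $\ret(x)\in K$. It depends continuously on $x$ and equals $x$ on $K$. The segment from $x$ to $\ret(x)$ lies in one simplex, so
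\[
V\big(x+s(\ret(x)-x)\big)=(1-s)V(x)\qquad(0\le s\le1).
\]
These segments give the deformation retraction.

(ii) Put $G_0(x)=\ret(x)-x$. Then $|G_0|\le2$ and $V'(x;G_0(x))=-V(x)$. The map $G_0$ is continuous and semialgebraic on the compact set $\{V\le9\}\subset(-1,1)^m$. So there is a PWA map $G$ within $\delta$ of $G_0$ on that set, with $|G|\le2$ and $G=0$ for $|x|\ge1$. We find one by enumeration. Since $V'(x;\cdot)$ is $\ell$-Lipschitz,
\[
V'(x;G(x)+v)\le-V(x)+2\ell\delta\le-1+\tfrac1{20}.
\]

(iii) By (i), the open set $N=\{V<3\}$ is contractible. It contains the cube $B=\{|x|\le2\beta\}$. Let $N'$ be $N$ with the interior of $B$ removed. The sphere $\partial B$ is simply connected, so van Kampen's theorem shows that $N'$ is simply connected. By excision, $H_*(N',\partial B)\cong H_*(N,B)=0$. The pair $(N',\partial B)$ is triangulable. By Whitehead's theorem the inclusion $\partial B\to N'$ is a homotopy equivalence, and hence $\partial B$ is a strong deformation retract of $N'$ \cite[Corollaries 4.33 and 0.20]{Hatcher}.

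Extend this deformation by the identity on $B$. Points outside $B$ never enter its interior, points of $B$ stay fixed, and all points end in $B$. Restrict the deformation to the compact set $[0,1]\times\{V\le2\}$, extend it continuously to $[0,1]\times[-1,1]^m$, and approximate it within $\delta$ by a PWA map into $[-1,1]^m$. Since $3+\ell\delta<7/2$, the result is a plan. \qed

\section{Proof of Lemma \ref{lem:watchdog}}

Suppose that the clean run of $\mathcal M$ halts at its $T$-th step. The \emph{height} of a counter is the number, possibly infinite, of consecutive $1$'s on its top. The \emph{argument} of a call $\mathit{Walk}(U,W)$ is the height of $U$.

\emph{A call with argument $h<T$ returns and restores all five stacks.} We use induction on $h$. The first loop makes calls with arguments $0,\dots,h-1$, which restore the stacks. It moves $h$ ones to $W$ and performs $h$ steps of the clean run of $\mathcal M$. This leaves at most $h$ symbols above $\bot$ on each work stack. The second loop makes calls with arguments $h-1,\dots,0$. It moves the ones back, erases those symbols and passes every test. The last line removes the markers.

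\emph{A call with argument $h\ge T$, finite or not, halts the machine.} Indeed, its first $T$ inner calls return, and then it performs the $T$-th step of $\mathcal M$.

The clean run of $\mathcal M^*$ is a call with infinite argument. It pops no bottom symbol and lasts more than $T$ steps. So the output copy of $\mathcal M$ finishes first. This proves (i).

For (ii), suppose there is an infinite run. Every call made during it has argument below $T$, and so it returns and restores the stacks. Call an activation \emph{old} if it is the one running at the start or is recorded in the initial call stack.

Each old activation eventually returns once it has control. In the first loop the arguments of its calls increase, so that loop ends. In the second loop they are finite and decrease, so that loop ends too. Hence the run resumes infinitely many old activations. Let $h_i$ be the height of the counter $W$ of the $i$-th of them, at the moment it is resumed.

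When this activation returns, its counter $U$ has height at least $h_i+1$. If it was resumed in the first loop, it pushes a further $1$ on $W$, and the second loop moves all these ones to $U$. If it was resumed in the second loop, the test finds a $1$ on $U$, and $h_i$ more are added. Its counter $U$ is the counter $W$ of the next old activation. Therefore $h_{i+1}\ge h_i+1$.

So $h_i\ge T+1$ for some $i$. In its second loop, that activation makes a call with argument at least $T$. This is a contradiction. \qed

\section{Proof of Lemma \ref{lem:flow}}

A clock in $A_2$ stays there and makes infinitely many laps, by \eqref{eq:track}. It crosses the rectangle at unit speed. Each of the two pulses therefore lasts $3$ time units, is symmetric in time, and equals $1$ for one time unit.

Consider $\dot v=\lambda\gate{t-v}{a}$ during one pulse $a$, with $\lambda>0$ and $t\in[0,1]$. The right side is nonincreasing in $v$, and it is affine on $[0,1]$ while $a=1$. So the pulse induces an increasing homeomorphism of $\R$ that fixes $t$, maps $[0,1]$ into itself, and is $\exp(-\lambda)$-Lipschitz there. By the symmetry of the pulse, reversing time turns solutions for $\lambda$ into solutions for $-\lambda$.

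Let $P_\gamma$ be the homeomorphism for pushing $\gamma$. Then $P_\gamma([0,1])\subseteq J_\gamma$, and popping $\gamma$ applies exactly $P_\gamma^{-1}$. Decode a real number $s$ into an infinite word $d(s)$ by
\[
d(s)=\gamma\,d(P_\gamma^{-1}(s))\quad\text{if }s\in J_\gamma\text{ for a stack symbol }\gamma,
\]
and $d(s)=\bot\bot\cdots$ otherwise. For $s\in[0,1]$, applying $P_\gamma$ prefixes $\gamma$ to $d(s)$. For $s\in J_\gamma$, applying $P_\gamma^{-1}$ deletes the first symbol of $d(s)$.

(i) Along a trajectory with $\pi=0$, the clock lies in $A_2$ and all other variables lie in $[0,1]$. Hence $E=E_0$ there. During a complete read pulse, $(q,s)$ is constant and lies in $B_I$ for a non-halting instruction $I$. So $\iota$ ends in $J_I$. During the following execute pulse, $\iota$ is constant and exactly the actions of $I$ are applied. The decoded configurations in successive laps thus form an infinite run.

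(ii) At the start, the clock is in $A_1$ just before the read pulse, $q$ encodes the initial state, each $s_i$ lies in $J_\bot$, and $Y'\in[0,1]^{k+11}$. We use induction on the laps. Since $\mathcal M^*$ is proper, each pop retraces an earlier push. So each $s_i$ stays in $[0,1]$. Between execute pulses it equals the image of its initial value under the pushes not yet undone, and it lies in the interval of the correct top symbol. The computation in (i) then applies to each lap, and $\pi$ vanishes until the instruction is a halting one. \qed

\section{Proof of Proposition \ref{prop:driver}}

\emph{From commands to letters.} One flag letter implements $\mathtt{on}$ or $\mathtt{off}$, because $\exp(-2)<1/3$. Enough blanks implement $\mathtt{wait}$, because each lap takes at least $6$ time units.

The two letters of a register act on $[0,1]$ by increasing $\exp(-1/6)$-Lipschitz maps that fix $0$ and $1$, respectively. Each moves points by at most $\frac16\int a_2=\frac13$. So their images cover $[0,1]$. Hence, for every $t\in[0,1]$ and every $r$, some word of length $r$ maps $[0,1]$ onto an interval of length at most $\exp(-r/6)$ containing $t$. The two maps are computable and do not depend on the machine. A word mapping $[0,1]$ into $(t-\nu,t+\nu)$ can therefore be found by search. It implements $\mathtt{set}$.

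Let $\mathcal M$ run the given program, translate its script into letters, emit them and halt. Extra blanks do no harm. Build the controller from $\mathcal M^*$. Assume that the program prints a script and halts, and take a trajectory with $\zeta(0)\in A_2$. By \eqref{eq:track}, $\zeta$ stays in $A_2$.

\emph{A restart occurs.} Suppose that $\zeta$ never crosses the whole stretch $1\le\theta\le3+\tau$. By \eqref{eq:track} and \eqref{eq:rest}, it eventually stays in $-1\le\theta\le0$. From then on $Y$ follows $E$, and $\int\pi\,dt<\infty$ because $\dot\theta\ge\pi$. The function $\pi(Y(t))$ is Lipschitz, so it tends to $0$. The $\omega$-limit set of $Y$ is nonempty and invariant under $E$, and $\pi$ vanishes on it. This contradicts Lemmas~\ref{lem:flow}(i) and~\ref{lem:watchdog}(ii).

\emph{The restart succeeds.} While $\zeta$ crosses $2\le\theta\le3$, equation \eqref{eq:restart} reads $\dot Y=\Lambda'(Y_0-Y)$. This takes one time unit and ends with $|Y-Y_0|\le\eta/2$. During the next $\tau$ time units, the second term of \eqref{eq:restart} cannot increase $|Y-Y_0|$, and the first adds at most $C_E\tau\le\eta/2$. So $Y$ is released within $\eta$ of $Y_0$, with both flags equal to $0$.

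After that, $a_3=0$ until $\zeta$ has gone round the track and passed $\theta=0$. By \eqref{eq:rest}, this cannot happen while $\pi$ remains $0$. By Lemmas~\ref{lem:flow}(ii) and~\ref{lem:watchdog}(i), the whole script is executed first. \qed

\section{Proof of Lemma \ref{lem:plant}}

\emph{Storing the position.} While $\varphi_1=1$, \eqref{eq:wall} brings $V(x)$ down to at most $1$ within $12/\mu=240/\delta$ time units and keeps it there. Each $|x_i-p_i|$ starts at most $2R$, and it decreases at rate at least $\delta/5$ while it is at least $2\delta/5$. So the first wait ends with $V(x)\le1$ and $|x-p|\le2\delta/5$.

While the flag is switched off, $x$ moves by at most $3\delta/5$. At the moment $\varphi_1$ reaches $0$ we therefore have
\[
|x-p|\le\delta,\qquad V(p)\le1+2\ell\delta\le2 .
\]
For the rest of the script $p$ is constant, and the first term of $\dot x$ vanishes wherever $V(x)\le4$.

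\emph{Rounds $0,\dots,J$.} Put $h_j=H(j/J,p)$, so that $|h_{j+1}-h_j|\le\delta$. If $b_2>0$ during the step for $(j,c)$, then $|p-c|<4\rho$. Hence
\begin{equation}\label{eq:target}
|\tilde v-h_j|\le\delta/2+4L\rho=\delta .
\end{equation}
Each round also has a step with $|p-c|\le\rho$, which we call \emph{effective}. During its wait, $\tilde\rho-|p-\tilde c|\ge\rho$. Since $\rho\le\delta$, we then have $b_2\ge\min(\chi,\rho)$.

Suppose first that $|p|\ge2\beta$. We show that round $j$ begins with $|x-h_j|\le3\delta$ and ends with $|x-h_j|\le2\delta$. On the cube of radius $3\delta$ around $h_j$,
\[
V(x)\le7/2+3\ell\delta<4,\qquad |x|\ge2\beta-4\delta>\beta .
\]
So $\chi=1$ there, and only the second term of $\dot x$ acts. It moves each $x_i$ toward $\tilde v_i$. By \eqref{eq:target}, the cubes of radii $2\delta$ and $3\delta$ around $h_j$ are invariant during the round. In the effective step, each $x_i$ moves at speed at least $\mu\rho$ until $|x_i-\tilde v_i|\le\delta$. The distance to cover is less than $1$, so the step ends with $|x-h_j|\le2\delta$. The claim follows by induction from $|x-h_0|\le2\delta$. In particular, round $J$ ends with $|x|\le2\beta+3\delta\le3\beta$.

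Suppose now that $|p|<2\beta$. The cube of radius $2\beta+2\delta$ around $0$ contains $x$ at the start. By \eqref{eq:target}, it contains $\tilde v$ whenever $b_2>0$. On this cube the first term of $\dot x$ vanishes, and the other two move each coordinate toward $\tilde v_i$ and toward $0$. So the cube is invariant, and again round $J$ ends with $|x|\le3\beta$.

\emph{Round $J+1$.} Now $|\tilde v|\le\delta/2$ whenever $b_2>0$. On the cube $|x|\le3\beta$ the first term of $\dot x$ vanishes. The other two move every coordinate with $|x_i|\ge\beta/2=5\delta$ toward $0$. During the effective wait its speed is at least
\[
\mu\big(\min(\chi,\rho)+\min(1-\chi,5\delta)\big)\ge\mu\rho .
\]
Hence $x$ reaches $\{|x|\le\beta/2\}$. By \eqref{eq:exit}, it then tends to $0$. \qed

\section{Proof of Theorem \ref{thm:reduction}}

Since $f_K(z)+z$ is bounded, there is a cube $Q'$ that is entered by every trajectory of every $1$-perturbation of $f_K$. All these trajectories are bounded and exist for all $t\ge0$.

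\medskip
(a) By Lemma~\ref{lem:top}(iii), a plan exists. This is the only use of contractibility.

Suppose that some trajectory of $f_K$ has $y>2$ forever. Since $F$ is inward on $Q$, any positive value of $|\xi_i|-R$ decays exponentially. So the $\omega$-limit set contains a forward trajectory lying in $Q\times[2,\infty)$. Along that trajectory $\dot\xi=F(\xi)$.

Along it, $\ok$ cannot vanish for all large $t$, since $y$ would then tend to $0$. So at some time $\zeta\in A_2$ and $V(x)<7$. By \eqref{eq:wall}, $V(x)\le7$ from then on. By Proposition~\ref{prop:driver} the script is executed, and by Lemma~\ref{lem:plant} we get $x\to0$. Then $\ok$ does vanish for all large $t$, a contradiction.

Hence every trajectory reaches $y\le2$. From then on $\dot y=-y$, so eventually $y\le1$ and $\dot z=-z$. The origin is thus globally attractive. It is stable because $f_K(z)=-z$ on $\{|z|\le1\}$.

The open cube $\{|z|<1/2\}$ is forward invariant under $f_K$. By compactness, the flow maps all of $Q'$ into it at some time $t_0$. By Gronwall's inequality there is $\varepsilon\in(0,1/2)$ such that the flow of every $\varepsilon$-perturbation $g$ maps $Q'$ into $\{|z|\le1\}$ at time $t_0$.

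On that cube $g(z)=-z+D(z)$ with $|D|\le\varepsilon$, so the cube is forward invariant. If $D$ is $\varepsilon$-Lipschitz, it has a fixed point $z_*$ with $|z_*|\le\varepsilon$. Inside the cube, $|z-z_*|$ then decays at exponential rate at least $1-\varepsilon$. So $z_*$ is GAS for $g$.

\medskip
(b) The field of $\zeta$ has the same $\dot e$ as $\Theta$. So there is a fixed rational $\varepsilon_A>0$ such that $e\dot e<0$ on $|e|=1$ after any perturbation of size at most $\varepsilon_A$. Choose a rational
\[
0<\varepsilon_K<\min\{\varepsilon_A,\ \mu/(2\ell),\ \mu\beta/2,\ 1/2\},
\]
and let $g$ be an $\varepsilon_K$-perturbation of $f_K$.

\emph{The exit is absorbing.} Suppose $|x|=|x_i|=\beta/2$. By \eqref{eq:exit} and \eqref{eq:final}, the $x_i$-component of $f_K$ is $-x_i+\gate{(1-\mu)x_i}{a}$ for some $a\ge0$. It points toward $0$ and has size at least $\mu\beta/2$. Hence $O=\{z:|x|<\beta/2\}$ is forward invariant under $g$.

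\emph{There is no other way out.} Fix $\zeta_0\in A_1$. For $x_0\in K$, consider the trajectory of $g$ that starts with $x=x_0$, $\zeta=\zeta_0$, $y=4$ and all other coordinates $0$. It always satisfies $|\xi|\le C+1$ and $y\le9/2$.

As long as $y>2$, the $x$- and $\zeta$-components of $f_K$ are those of $F(\bar\xi)$. So \eqref{eq:wall} and the choice of $\varepsilon_K$ keep $V(x)\le6$ and $\zeta\in A_1$. If in addition the trajectory is outside $O$, then $\ok=1$, and $\dot y\ge1/2-\varepsilon_K>0$ at $y=7/2$. Consequently
\[
V(x)\le6,\qquad 7/2\le y\le9/2,\qquad |\xi|\le C+1
\]
until the trajectory enters $O$. Once it is in $O$, we have $V(x)<1$.

\emph{The obstruction.} Suppose that all these trajectories enter $O$. Since $O$ is open and forward invariant and $K$ is compact, they all lie in $O$ at a common time $t_1$. The map $(t,x_0)\mapsto x(t)$ on $[0,t_1]\times K$ is then a homotopy inside $\{V<10\}$. It joins the inclusion of $K$ to a map into the convex set $\{|x|<\beta/2\}$, which also lies in $\{V<10\}$. So the inclusion is null-homotopic. Composing with the retraction of Lemma~\ref{lem:top}(i) shows that $K$ is contractible.

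If $K$ is not contractible, one of these trajectories therefore never enters $O$. It stays in $S_K^{-1/2}$. The cube $\{|z|\le1\}$ is also forward invariant under $g$, and it is disjoint from $S_K$. So no point attracts all trajectories of $g$. \qed

\section{Proof of Corollary \ref{cor:cert}}

A plan exists if and only if $K$ is contractible. One direction is Lemma~\ref{lem:top}(iii). For the other, a plan makes the origin GAS for $f_K$ by the proof of Theorem~\ref{thm:reduction}(a), and part (b) then forces $K$ to be contractible. So the contractible complexes form a recursively enumerable set.

Suppose that a set as in the corollary contained all the robust instances in question. By Theorem~\ref{thm:reduction}, it would contain the instance built from $K$ exactly when $K$ is not contractible. The non-contractible complexes would then be recursively enumerable too, contrary to Theorem~\ref{thm:novikov}. \qed

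\end{document}
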